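# The Sharp Computational Limit of Wasserstein Posteriors in Location-Scatter Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) combines subset posterior distributions through their barycenter. The location-scatter WASP (LS-WASP) replaces the barycenter by a formula in the means and covariance matrices, which is exact in elliptical families. We determine how well this formula, or any polynomial-time algorithm, can do outside that case. Our families are generated by an arbitrary fixed stationary white noise, and the answer depends on one number $\Delta\in[0,1]$, its distance from the Gaussian scale mixtures. The total variance of the WASP lies between $1-\Delta^2$ and $1$ times that of the LS-WASP. If $\Delta>0$, then achieving any better constant ratio is NP-hard. Sampling obeys a dichotomy. The LS-WASP is exact if $\Delta=0$. If $\Delta>0$ and NP $\ne$ RP, then no polynomial-time sampler improves by a constant factor on the Wasserstein error of a point mass. For arbitrary log-concave subset posterior distributions, the optimal variance ratio is a positive universal constant, again attained by the LS-WASP. The lower bounds are worst-case results in which the dimension, the number of subsets, and the condition number grow.

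**Key words:** Divide-and-Conquer; Grothendieck Inequality; Hardness of Approximation; Location-Scatter Family; Slicing Theorem; Wasserstein Barycenter.

## 1 Introduction

Divide-and-conquer Bayesian inference is useful only if the subset posterior distributions can be combined cheaply. The WASP combines them through their Wasserstein barycenter (Srivastava et al., 2018), whose direct computation scales badly with the dimension. Srivastava and Xu (2021) proposed the LS-WASP as a remedy. It assumes that the subset posterior distributions share a location-scatter family, solves one matrix equation, and transforms the subset draws affinely. We ask how much is lost by using only two moments, and whether any efficient algorithm can lose less.

Three groups of earlier results bear on these questions. The first concerns closed forms. Agueh and Carlier (2011) identified the barycenter of Gaussian distributions, and Álvarez-Esteban et al. (2016) stated the same formula for general location-scatter families. The LS-WASP rests on that statement. Aldrigo (2026) showed by a planar example that it is false in general, and proved it for spherically symmetric generators. This leaves open the size of the error and the existence of a better algorithm.

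The second group concerns computational hardness. Altschuler and Boix-Adserà (2022) proved that the optimal value of the barycenter problem for discrete measures is hard to compute, even to inverse polynomial accuracy. Borgwardt and Patterson (2021) and Izzo et al. (2021) proved hardness when the support size is constrained. In these reductions the shapes of the measures encode the hard instance. In a location-scatter family the shape is prescribed, and only the means and covariance matrices vary.

The third group concerns Grothendieck-type inequalities. Semidefinite programming approximates the maximum of a positive semidefinite quadratic form over sign vectors within the factor $2/\pi$ (Rietz, 1974; Nesterov, 1998). This factor is optimal under the Unique Games hypothesis (Khot and Naor, 2009), and in fact unless P $=$ NP (Briët et al., 2017, building on Guruswami et al., 2016).

We show that the LS-WASP plays the role of this semidefinite program for every generator that is an initial segment of a stationary white noise. Its worst-case ratio for the total variance is exactly $1-\Delta^2$, where $\Delta$ measures the failure of ellipticity (Theorem 4.1). When $\Delta>0$, every better constant ratio is NP-hard to achieve (Theorem 4.2). Draws are harder to obtain than the variance: however small $\Delta>0$ is, no efficient sampler beats the point mass at the mean by a constant factor unless NP $=$ RP (Theorem 4.3). Both lower bounds let the dimension, the number of subsets, and the condition number grow.

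The label cover problem and its decoding are taken from Guruswami et al. (2016) and Briët et al. (2017). For random signs, our variance gap is essentially the $2/\pi$ gap of the latter paper. We add three ingredients: a code built from samples of an arbitrary generator, its realization by positive definite scatter matrices, and a rigidity argument that forces every barycenter to reveal a labeling.

## 2 Background on barycenters in location-scatter families

Let $\Pi_1,\ldots,\Pi_k$ be subset posterior distributions on $\mathbb R^d$ with means $m_j$ and positive definite covariance matrices $V_j$. Let $w_1,\ldots,w_k$ be positive weights that sum to one. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathcal L(X)$ for the law of $X$, and $W_2$ for the quadratic Wasserstein distance.

A WASP is any minimizer $\overline\Pi$ of $\sum_j w_jW_2^2(\cdot,\Pi_j)$. Given a coupling of $\theta_j\sim\Pi_j$, set $\bar\theta=\sum_jw_j\theta_j$ and $\bar m=\sum_jw_jm_j$. The WASPs are exactly the laws of $\bar\theta$ under the couplings that attain

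$$v=\max E|\bar\theta-\bar m|^2 .\tag{1}$$

See Agueh and Carlier (2011) and the gluing argument in Section 2 of Álvarez-Esteban et al. (2016), which needs no densities. Every WASP therefore has total variance $v$ and lies at distance $v^{1/2}$ from the point mass at $\bar m$.

Let $\overline V$ be the unique positive definite solution of

$$\overline V=\sum_j w_j\big(\overline V^{1/2}V_j\overline V^{1/2}\big)^{1/2}.\tag{2}$$

The LS-WASP maps a draw $\theta_j$ to $\bar m+\overline V^{1/2}V_j^{-1/2}(\theta_j-m_j)$. We ignore Monte Carlo error throughout. Its total variance $\operatorname{tr}\overline V$ is the value of (1) for Gaussian inputs. That value is given by a semidefinite program over joint covariance matrices, so it is computable to any fixed relative accuracy in polynomial time.

If $X\sim P$ has zero mean and identity covariance matrix, then its location-scatter family is

$$\mathcal F(P)=\{\mathcal L(m+AX): m\in\mathbb R^d,\ A\text{ symmetric positive definite}\}.$$

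When every $\Pi_j$ is in $\mathcal F(P)$, the LS-WASP draws have law $\Pi_{\rm LS}=\mathcal L(\bar m+\overline V^{1/2}X)$. Questions of complexity require a generator in arbitrarily high dimensions.

**Assumption 1.** The sequence $\xi_1,\xi_2,\ldots$ of random vectors in $\mathbb R^{p_0}$ is strictly stationary. For every $d=rp_0$, the law $P_d$ of $(\xi_1,\ldots,\xi_r)$ has zero mean and identity covariance matrix.

This covers independent copies of any standardized vector, the multivariate $t$ families with finite variance, and standardized stationary martingale differences. It requires no density and no moment beyond the second.

**Definition 2.1.** Let $X\sim P_d$ and $G\sim N_d(0,I)$. For a $d\times d$ matrix $B$ with $|B|=1$, let

$$\delta(B)=\inf_R W_2\{\mathcal L(BX),\mathcal L(RBG)\},$$

where $R\ge0$ is a square integrable scalar independent of $G$. The *ellipticity defect* is $\Delta=\sup_d\sup_{|B|=1}\delta(B)$.

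Taking $R=0$ gives $\Delta\le1$. If $\Delta=0$, then every $P_d$ is a limit of spherically symmetric laws and so is spherically symmetric. The converse follows from the theorem of Schoenberg (1938) that an infinite spherically symmetric sequence is a Gaussian scale mixture.

The sequence $\xi$ is fixed and is not part of the input. An input consists of rational $w_j$, $m_j$, and $A_j=V_j^{1/2}$, specifying $k$ members of $\mathcal F(P_d)$. An algorithm has *ratio* $\rho$ if it always returns $\hat v$ with $\rho\hat v\le v\le\hat v$. A *sampler* is a randomized algorithm that returns one rational vector. It has *relative error* $\lambda$ if, on every input, its law is within $W_2$-distance $\lambda v^{1/2}$ of some WASP. Returning $\bar m$ gives relative error one.

## 3 Construction of hard subset posterior distributions

### 3.1 First step: discretizing the generator

Suppose that $\Delta>0$. Fix a multiple $p$ of $p_0$ and a rational positive definite $p\times p$ matrix $B$ with $|B|=1$ and $\delta=\delta(B)>0$. We can take $\delta$ arbitrarily close to $\Delta$. Indeed, $\delta(B)$ is a continuous function of $B^TB$ by (8) below, and rational points are dense on any rational ellipsoid that has one.

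Let $Y=BX$ with $X\sim P_p$, so that $E|Y|^2=1$, and let $G\sim N_p(0,I)$. Given a rational $\eta\in(0,\delta/10)$, choose the following objects in order.

(a) A finite list $\Omega$ of rational vectors whose uniform law has zero mean, has second moment one, and is within $W_2$-distance $\eta$ of $\mathcal L(Y)$.

(b) An integer $L\geq 1$ with $L2^{-L}\le\eta^4$ and the following property. For both the uniform law on $\Omega$ and $\mathcal L(BG)$, the empirical law of $L$ independent draws has root mean square $W_2$-error at most $\eta$.

(c) A number $\tau\in(0,1)$ such that, for independent copies $Y_i$ of $Y$ and every finite real vector $x$ with $\max_i|x_i|\le\tau$,

$$W_2^2\Big\{\mathcal L\Big(\sum_i x_iY_i\Big),\mathcal L(|x|BG)\Big\}\le\eta^2(1+|x|^2).\tag{3}$$

(d) A number $\alpha\in(0,1)$ such that $E(|Y|^21_{\mathcal E})\le\eta^2$ whenever $\Pr(\mathcal E)\le\alpha$.

(e) A rational $t>0$ with $t+4t^2/(\eta\tau)^2\le\alpha/2$.

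For (a), center and rescale an accurate list of even length. The two moment conditions define an ellipsoid that contains a balanced list of the vectors $\pm(1,0,\ldots,0)$, so a nearby rational list exists. The bound in (c) is trivial if $|x|\le\eta/2$. Otherwise the entries of $x/|x|$ are at most $2\tau/\eta$ in absolute value. For small $\tau$, the bound then follows from Lindeberg's theorem and the equality of second moments.

### 3.2 Second step: encoding a labeling problem

A label cover instance consists of a regular graph with vertex set $\mathcal U$ and a map $\pi_{eu}:[N]\to[N']$ for each endpoint $u$ of each edge $e$. Here $[N]=\{1,\ldots,N\}$. A labeling $\ell:\mathcal U\to[N]$ satisfies $e=\{u,u'\}$ if $\pi_{eu}(\ell(u))=\pi_{eu'}(\ell(u'))$.

**Theorem 3.1** (Guruswami et al., 2016; stated in this form by Briët et al., 2017). *For all $\zeta,\gamma>0$ there are integers $N,N'$, and an integer $h$ depending only on $\zeta$, for which it is NP-hard to distinguish the following cases:*

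- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances in which every fiber of every $\pi_{eu}$ has at most $h$ elements and, for every $u$ and $i\ne i'$, at most a fraction $\gamma$ of the edges at $u$ have $\pi_{eu}(i)=\pi_{eu}(i')$.*

We take $\zeta=t^7/2048$ and then $\gamma=(t/8)\{t^3/(128h^2)\}^2$. An *array* is an element $b=(b_{uiz})$ of $\mathbb R^{\mathcal U\times[N]\times[L]}$, with slices $b_u\in\mathbb R^{N\times L}$ and $b_{ui}\in\mathbb R^L$. Let $\|b\|^2$ be the average of $|b_u|^2$ over $u$, and let $|b_u|_\infty=\max_{i,z}|b_{uiz}|$. Define $\mathcal H$ to be the space of arrays satisfying

$$\sum_{i:\,\pi_{eu}(i)=l}b_{ui}=\sum_{i:\,\pi_{eu'}(i)=l}b_{u'i}\qquad\text{for all }e=\{u,u'\},\ l\in[N'].\tag{4}$$

We call $b$ *peaked* if $|b_u|_\infty>t\|b\|$ for more than a fraction $t$ of the vertices. For a NO instance, $\mathcal H$ will contain no peaked array.

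### 3.3 Third step: defining the scatter matrices

There is one subset for each pair $j=(u,y)$ with $u\in\mathcal U$ and $y\in\Omega^{[N]\times[L]}$. Thus $k=|\mathcal U||\Omega|^{NL}$, and we set $d=kp$. Write $f\in\mathbb R^d$ in blocks $f_j\in\mathbb R^p$, let $E_j:\mathbb R^p\to\mathbb R^d$ be the inclusion of block $j$, and let $\|f\|^2=|f|^2/k$. By (a), the map

$$(Jb)_{(u,y)}=\sum_{i,z}b_{uiz}\,y_{iz}$$

satisfies $\|Jb\|=\|b\|$. Let $Q$ be the orthogonal projection onto $J\mathcal H$, and define

$$S=Q+\eta(I-Q),\qquad A_j=\frac k\eta\,SE_jBE_j^TS+\frac\eta pI,\qquad m_j=0,\qquad w_j=\frac1k.\tag{5}$$

Each $A_j$ is rational, symmetric, and positive definite. Only the graph and its maps vary with the instance, so (5) is computable in polynomial time.

## 4 Theoretical properties of the LS-WASP and its competitors

### 4.1 The error of the LS-WASP

Let $\kappa=\max_j\lambda_{\max}(V_j)/\min_j\lambda_{\min}(V_j)$. The proofs of all our results are in the supplementary materials below.

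**Theorem 4.1.** *If Assumption 1 holds and $\Pi_1,\ldots,\Pi_k\in\mathcal F(P_d)$, then*

$$(1-\Delta^2)\operatorname{tr}\overline V\le v\le\operatorname{tr}\overline V,\tag{6}$$

*and every WASP satisfies*

$$W_2(\Pi_{\rm LS},\overline\Pi)\le(2+\kappa^{1/4})\,\Delta\,(\operatorname{tr}\overline V)^{1/2}.\tag{7}$$

*The infimum of $v/\operatorname{tr}\overline V$ over all inputs equals $1-\Delta^2$.*

The constants do not depend on $d$ or $k$, and (6) does not involve $\kappa$. The LS-WASP never understates the total variance of the WASP. When $\Delta=0$, inequality (7) recovers its exactness.

### 4.2 Lower bounds for polynomial-time algorithms

The next theorem shows that complete knowledge of the generator does not lead to a better ratio than (6).

**Theorem 4.2.** *Suppose that Assumption 1 holds, $\Delta>0$, and $0<\epsilon<\Delta^2/2$. It is NP-hard to distinguish inputs with $v\ge(1-\epsilon)k$ from inputs with $v\le(1-\Delta^2+\epsilon)k$, even with zero means and equal weights. Unless P $=$ NP, no polynomial-time algorithm has a constant ratio greater than $1-\Delta^2$.*

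This threshold tends to one as $\Delta\to0$. The threshold for sampling is discontinuous.

**Theorem 4.3.** *Suppose that Assumption 1 holds, $\Delta>0$, and $0<\epsilon<1$. If a polynomial-time sampler has relative error $1-\epsilon$, even just on inputs with zero means and equal weights, then NP $=$ RP.*

The proof shows that a single draw from such a sampler yields a peaked array for a YES instance with probability bounded away from zero. Conditioning is essential here: by (6) and (7), the LS-WASP has small relative error whenever $\kappa^{1/4}\Delta$ is small.

## 5 Examples

### 5.1 Independent components

For a law $P$ with zero mean and identity covariance matrix, define

$$a(P)=\min_{M\succeq0,\ \operatorname{tr}M=1}\ \max E\langle X,MG\rangle,$$

where the maximum is over couplings of $X\sim P$ with a standard Gaussian vector $G$.

**Proposition 5.1.** *If the $\xi_i$ are independent with law $P$, then $1-\Delta^2=a(P)^2$. If $P$ is univariate with distribution function $F$, then*

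$$a(P)=\int_0^1F^{-1}(x)\Phi^{-1}(x)\,dx,$$

*where $\Phi$ is the standard Gaussian distribution function. This is less than one unless $P$ is Gaussian.*

The optimal ratio is therefore $2/\pi$ for random signs and $3/\pi$ for the uniform distribution on a cube.

### 5.2 Log-concave subset posterior distributions

Let $a_{\rm LC}$ be the infimum of $a(P)$ over standardized log-concave laws in all dimensions. The next guarantee needs no common location-scatter family.

**Corollary 5.2.** *We have $0<a_{\rm LC}^2\le3/\pi$. For any log-concave $\Pi_1,\ldots,\Pi_k$ with positive definite covariance matrices,*

$$a_{\rm LC}^2\operatorname{tr}\overline V\le v\le\operatorname{tr}\overline V.$$

*For every $\rho\in(a_{\rm LC}^2,1]$, there is a fixed log-concave $P$ such that achieving ratio $\rho$ is NP-hard in the families generated by independent copies of $P$.*

The positivity of $a_{\rm LC}$ uses the solution of Bourgain's slicing problem by Klartag and Lehec (2025).

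### 5.3 A linear mixed-effects model

Let each of $k$ subsets contain $d$ subjects with one observation each:

$$y_{ji}=x_{ji}^T\beta+c_{ji}+e_{ji},\qquad c_{ji}\sim N(0,D_{ii}),\qquad e_{ji}\sim N(0,1),\qquad i=1,\ldots,d.$$

The random effects and errors are independent given $D$. Assign a flat prior to $\beta\in\mathbb R^d$. Give the precisions $\omega_i=1/(1+D_{ii})$ independent priors with density proportional to $\omega^{-k/2}$ on $[1/2,3/4]$. Each subset posterior distribution uses the $k$th power of its likelihood, with the random effects integrated out. The prior is chosen so that the shape of these distributions does not change with $k$.

**Corollary 5.3.** *In this model, with invertible subset design matrices as input, the conclusions of Theorems 4.2 and 4.3 about ratios and relative errors hold for the WASP of $\beta$, with a fixed $\Delta>0$. After a known linear change of variables, the negative log density of the full data posterior distribution of $\beta$ has Hessian between $I/4$ and $3I/4$.*

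A distribution with such a Hessian can be sampled to any fixed total variation accuracy in polynomial time (Dalalyan, 2017). In this model, the combination step is intractable although the original inference problem is easy.

## 6 Discussion

Outside elliptical families, the LS-WASP need not equal the WASP. Our results give it a different justification: under Assumption 1, and for the class of log-concave distributions, it is an optimal efficient approximation of the total variance unless P $=$ NP. The ratio concerns $v$, and not the minimum of $\sum_jw_jW_2^2(\cdot,\Pi_j)$.

The hard inputs are high-dimensional and badly conditioned, so they do not conflict with fixed-dimensional asymptotic guarantees for the WASP. We have not determined the thresholds for bounded $k$ or bounded $\kappa$, or the numerical value of $a_{\rm LC}$.

## Supplementary Materials

### A. Proof of the inequalities in Theorem 4.1

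We may assume that every $m_j=0$.

*The upper bound.* This step is known; compare Knott and Smith (1994) and Aldrigo (2026). Let

$$T_j=\overline V^{-1/2}(\overline V^{1/2}V_j\overline V^{1/2})^{1/2}\overline V^{-1/2}.$$

Then $\sum_jw_jT_j=I$ and $T_j\overline VT_j=V_j$. For any coupling, expanding the squares gives

$$\sum_jw_jE\big|T_j^{1/2}(T_j^{-1}\theta_j-\bar\theta)\big|^2=\operatorname{tr}\overline V-E|\bar\theta|^2.\tag{$*$}$$

Hence $v\le\operatorname{tr}\overline V$.

*A coupling that works in all directions.* Call $(X,R,G)$ admissible if $X\sim P_d$, $G\sim N_d(0,I)$, $R\ge0$ is independent of $G$, and $ER^2\le1$. Let $\mathcal K$ be the set of matrices $E(RXG^T)$ of admissible triples. It is convex because mixtures of admissible laws are admissible. It is compact because these laws form a weakly compact set on which $RXG^T$ is uniformly integrable, by the bound

$$E(R|X||G|1_{\mathcal E})\le\{d\,E(|X|^21_{\mathcal E})\}^{1/2}.$$

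Put $s(M)=\max_{K\in\mathcal K}\operatorname{tr}(MK)\geq 0$. For $|B|=1$ and $\lambda\ge0$,

$$E|BX-\lambda RBG|^2=1-2\lambda\operatorname{tr}(B^TBK)+\lambda^2ER^2.$$

Minimizing over $\lambda$ and the triple yields

$$\delta(B)^2=1-s(B^TB)^2.\tag{8}$$

Set $a=(1-\Delta^2)^{1/2}$. By (8), $s(M)\ge a$ for every $M\succeq0$ of trace one. The minimax theorem gives one admissible triple such that

$$E\langle X,MRG\rangle\ge a\operatorname{tr}M\qquad\text{for all }M\succeq0.\tag{9}$$

*The lower bound.* Take polar decompositions $A_j\overline V^{1/2}=M_jO_j$, with $M_j\succ0$ and $O_j$ orthogonal. Equation (2) gives $\sum_jw_j\operatorname{tr}M_j=\operatorname{tr}\overline V$. Starting from one pair $(R,G)$, draw each $X_j$ so that $(X_j,R,O_jG)$ has the law in (9), and set $\theta_j=A_jX_j$. Then

$$E\langle\bar\theta,R\overline V^{1/2}G\rangle=\sum_jw_jE\langle X_j,M_jRO_jG\rangle\ge a\operatorname{tr}\overline V.$$

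Since $E|R\overline V^{1/2}G|^2\le\operatorname{tr}\overline V$, the Cauchy–Schwarz inequality gives $E|\bar\theta|^2\ge a^2\operatorname{tr}\overline V$. This proves (6).

*The distance bound.* Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues in the definition of $\kappa$. Operator monotonicity of the square root and (2) give $\overline V\preceq\lambda_+I$ and

$$T_j\succeq\lambda_-^{1/2}\overline V^{-1/2}\succeq\kappa^{-1/2}I.$$

Let $\mu=\sum_jw_j\mathcal L(T_j^{-1}\theta_j)$. Applying $(*)$ to an optimal coupling gives

$$W_2^2(\mu,\overline\Pi)\le\kappa^{1/2}(\operatorname{tr}\overline V-v)\le\kappa^{1/2}\Delta^2\operatorname{tr}\overline V.$$

Each component of $\mu$, and also $\Pi_{\rm LS}$, has the form $\mathcal L(\overline V^{1/2}OX)$ with $O$ orthogonal. By (9),

$$E|\overline V^{1/2}O(X-aRG)|^2\le\Delta^2\operatorname{tr}\overline V.$$

The law of $aR\overline V^{1/2}OG$ does not depend on $O$. Therefore $W_2(\Pi_{\rm LS},\mu)\le2\Delta(\operatorname{tr}\overline V)^{1/2}$, which proves (7). ∎

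The last assertion of the theorem is proved in Section C.

### B. Four lemmas on the construction

For a random array or a random vector in $\mathbb R^d$, write $\|\cdot\|_*=(E\|\cdot\|^2)^{1/2}$. A *random index* is a uniform $\mathbf j=(\mathbf u,\mathbf y)$, independent of the arrays and vectors under discussion. If $c$ is a random array with $\|c\|_*\le2$, then Markov's inequality and (e) give

$$\Pr(|c_{\mathbf u}|_\infty>\eta\tau)\le\Pr(c\text{ is peaked})+t+\Pr(t\|c\|>\eta\tau)\le\Pr(c\text{ is peaked})+\alpha/2.\tag{10}$$

The first lemma adapts the decoding argument of Briët et al. (2017).

**Lemma B.1.** *For a NO instance, $\mathcal H$ contains no peaked array.*

*Proof.* Suppose that $b\in\mathcal H$ is peaked and $\|b\|=1$. Call $u$ tame if $|b_u|^2\le8/t$. At most a fraction $t/8$ of the vertices are not tame. Let

$$\Lambda_u=\{i:|b_{ui}|\ge t/2\},\qquad\Lambda'_u=\{i:|b_{ui}|\ge t/(4h)\}.$$

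For tame $u$, these sets have at most $32/t^3$ and $128h^2/t^3$ elements. By the choice of $\gamma$, the map $\pi_{eu}$ fails to be injective on $\Lambda_u'$ for at most a fraction $t/8$ of the edges at such a vertex.

Choose a uniform oriented edge $e=(u,u')$. Each endpoint is uniform because the graph is regular. With probability at least $t-4(t/8)=t/2$, all of the following hold: some $i$ has $|b_{ui}|>t$, both endpoints are tame, and both maps are injective on the respective sets $\Lambda'$.

For such an edge, take $l=\pi_{eu}(i)$ in (4). The left side has norm at least $3t/4$. On the right side, at most one label is in $\Lambda'_{u'}$, and the others contribute at most $t/4$. Hence some $i'\in\Lambda_{u'}$ has $\pi_{eu'}(i')=l$.

Label each vertex independently and uniformly from $\Lambda_u$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $(t/2)(t^3/32)^2=\zeta$, a contradiction. ∎

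Call a random vector $Z\in\mathbb R^d$ *feasible* if every block $Z_j$ has law $\mathcal L(Y)$. Define its residual by $e(Z)=\|Z-QZ\|_*$, so that $\|QZ\|_*^2=1-e(Z)^2$.

**Lemma B.2.** *For a coupling $\theta_j=A_jX^j$ with $X^j\sim P_d$, let $Z_j=BE_j^TX^j$. Then $Z$ is feasible and $\|\bar\theta-QZ\|_*\le3\eta$. Every feasible $Z$ arises in this way. Consequently,*

$$\Big|(v/k)^{1/2}-\sup_{Z\text{ feasible}}\{1-e(Z)^2\}^{1/2}\Big|\le3\eta.\tag{11}$$

*Proof.* By stationarity, every block of $X^j$ has law $P_p$, so $Z$ is feasible. Conversely, given a feasible $Z$, draw $X^j$ from the conditional law of $P_d$ given that its $j$th block is $B^{-1}Z_j$.

Since $S/\eta=I+(\eta^{-1}-1)Q$, definition (5) gives

$$\bar\theta=SZ+(\eta^{-1}-1)S\sum_jE_jBE_j^TQX^j+\frac{\eta}{pk}\sum_jX^j.$$

The first term is within $\eta$ of $QZ$ in $\|\cdot\|_*$. The last has norm at most $\eta$, because $\|X^j\|_*^2=p$. The summands in the middle term occupy different blocks, so

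$$\Big\|\sum_jE_jBE_j^TQX^j\Big\|_*^2=\frac1k\sum_j|BE_j^TQ|^2\le\frac{\operatorname{rank}Q}{k}\le\frac{NL}{2^{NL}}\le\eta^4.$$

The operator norm of $S$ is at most one, so that term also has norm at most $\eta$. Now (11) follows from (1). ∎

Let $b^H$ be the *heavy part* of $b$, obtained by setting to zero the entries with $|b_{uiz}|\le\tau$. The next lemma says that only heavy entries can preserve a non-elliptical shape. It uses the subadditivity of $W_2^2$ over centered independent summands, as in Tanaka (1973).

**Lemma B.3.** *Let $b$ be a random array with $\|b\|_*\le1$, not necessarily in $\mathcal H$. For every feasible $Z$ on the same probability space,*

$$\delta\le\|Z-Jb\|_*+\delta\|b^H\|_*+4\eta.\tag{12}$$

*Proof.* Take a random index. Then $Z_{\mathbf j}\sim\mathcal L(Y)$, and its $L^2$-distance from $(Jb)_{\mathbf j}$ is $\|Z-Jb\|_*$. Given $b$ and $\mathbf u=u$, the vector $(Jb)_{\mathbf j}=\sum_{i,z}b_{uiz}\mathbf y_{iz}$ is a sum of independent terms. We modify it three times.

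1. Replace each $\mathbf y_{iz}$ by a copy $Y_{iz}$ of $Y$, using independent optimal couplings. The differences are independent and centered, so the conditional $L^2$-cost is at most $\eta|b_u|$.
2. For each heavy entry, replace $Y_{iz}$ by $R_{iz}BG_{iz}$, using independent couplings that come within $\eta$ of the infimum in Definition 2.1. For the same reason, the cost is at most $(\delta+\eta)|b_u^H|$.
3. Replace the sum of the remaining terms by $|b_u-b_u^H|BG'$, with $G'$ standard Gaussian and independent of the heavy terms. By (3), the cost is at most $\eta(1+|b_u|^2)^{1/2}$.

Given $b$, $\mathbf u$, and the $R_{iz}$, the final vector is centered Gaussian with covariance matrix a scalar multiple of $B^2$. Its law therefore has the form $\mathcal L(RBG)$ and is at distance at least $\delta$ from $\mathcal L(Y)$. The total $L^2$-cost is at most

$$\eta+(\delta+\eta)\|b^H\|_*+\sqrt2\,\eta\le\delta\|b^H\|_*+4\eta.$$

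The triangle inequality gives (12). ∎

**Lemma B.4.** *For a YES instance, some feasible $Z$ has $e(Z)\le2\eta$. If $\mathcal H$ contains no peaked array, then every feasible $Z$ has $e(Z)\ge\delta-5\eta$.*

*Proof.* Let $\ell$ satisfy every edge, and let $\mathbf z$ be uniform on $[L]$. The random array $b_{uiz}=1\{i=\ell(u),z=\mathbf z\}$ belongs to $\mathcal H$. For fixed $j=(u,y)$, the law of $(Jb)_j$ is the empirical law of $y_{\ell(u),1},\ldots,y_{\ell(u),L}$. Draw each $Z_j\sim\mathcal L(Y)$ optimally coupled with $(Jb)_j$. Averaging over $j$ and using (a) and (b) gives $e(Z)\le\|Z-Jb\|_*\le2\eta$.

For the second statement, write $QZ=Jb$ with $b\in\mathcal H$ and $\|b\|_*\le1$. By (10), the event $\mathcal E=\{|b_{\mathbf u}|_\infty>\tau\}$ has probability at most $\alpha$. Form $b'$ by setting to zero every slice $b_u$ that has a heavy entry. Then $(Jb')_{\mathbf j}$ vanishes on $\mathcal E$ and equals $(Jb)_{\mathbf j}$ elsewhere. By (d),

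$$\|Z-Jb'\|_*\le e(Z)+\eta.$$

The array $b'$ has no heavy entries, so (12) gives $\delta\le e(Z)+5\eta$. ∎

### C. Proofs of the lower bounds

**Proof of Theorem 4.2.** Lemmas B.1, B.2, and B.4 give

$$\begin{aligned}(v/k)^{1/2}&\ge(1-4\eta^2)^{1/2}-3\eta\ge1-4\eta&&\text{for a YES instance},\\(v/k)^{1/2}&\le\{1-(\delta-5\eta)^2\}^{1/2}+3\eta&&\text{for a NO instance}.\end{aligned}\tag{13}$$

Choose $B$ with $\delta^2>\Delta^2-\epsilon/2$, and then choose $\eta$ small. The stated gap follows from Theorem 3.1. An algorithm with ratio $\rho>1-\Delta^2$ separates the two cases once $\epsilon$ is small enough that $1-\Delta^2+\epsilon<\rho(1-\epsilon)$. ∎

**Proof of Theorem 4.3.** Fix $B$ with $\delta>0$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over instances.

Run the sampler on (5), call its output $\tilde\theta$, and compute $c\in\mathcal H$ with $Jc=Q\tilde\theta$. Accept if $c$ is peaked. This takes polynomial time, and Lemma B.1 shows that a NO instance is never accepted. We show that a YES instance is accepted with probability at least $\alpha/2$ if $\eta$ is small enough.

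*Every WASP is carried by heavy entries.* Take a WASP within $(1-\epsilon)v^{1/2}$ of $\mathcal L(\tilde\theta)$, and realize it as $\mathcal L(\bar\theta)$ for an optimal coupling. By gluing, we can put $\tilde\theta$ on the same space with

$$\|\tilde\theta-\bar\theta\|_*\le(1-\epsilon)\|\bar\theta\|_*.$$

Let $Z$ be as in Lemma B.2, and write $QZ=Jb$. That lemma and (13) give $\|b\|_*\ge1-7\eta$ and $\|\bar\theta\|_*\le1+3\eta$. In particular, $e(Z)^2\le14\eta$. By (12),

$$\|b^H\|_*\ge1-\frac{e(Z)+4\eta}{\delta}=1-o(1),\qquad\|b-b^H\|_*^2\le1-\|b^H\|_*^2=o(1).$$

*The output is correlated with these entries.* We have

$$\|c-b\|_*\le\|\tilde\theta-QZ\|_*\le1-\epsilon+6\eta.$$

Thus $\|c\|_*\le2$ for small $\eta$, and

$$E\langle c_{\mathbf u},b^H_{\mathbf u}\rangle\ge\tfrac12\big(\|b^H\|_*^2-\|c-b^H\|_*^2\big)\ge\epsilon/2-o(1).\tag{14}$$

*Correlation forces peaks.* Let $\mathcal E=\{|c_{\mathbf u}|_\infty>\eta\tau\}$, and suppose that $\Pr(\mathcal E)\le\alpha$. The absolute values of the entries of $b_u^H$ sum to at most $|b_u|^2/\tau$. Outside $\mathcal E$, therefore, $\langle c_{\mathbf u},b^H_{\mathbf u}\rangle\le\eta|b_{\mathbf u}|^2$.

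The event $\mathcal E$ does not involve $\mathbf y$, so (a) and (d) give

$$E(|b_{\mathbf u}|^21_{\mathcal E})=E(|(Jb)_{\mathbf j}|^21_{\mathcal E})\le\{e(Z)+\eta\}^2.$$

Applying the Cauchy–Schwarz inequality on $\mathcal E$, we obtain

$$E\langle c_{\mathbf u},b^H_{\mathbf u}\rangle\le\eta+2\{e(Z)+\eta\}=o(1).$$

This contradicts (14) for a sufficiently small fixed $\eta$. Hence $\Pr(\mathcal E)>\alpha$, and (10) shows that $c$ is peaked with probability at least $\alpha/2$. A constant number of repetitions gives a polynomial-time test with one-sided error for the problem in Theorem 3.1. Therefore NP $=$ RP. ∎

**Proof of sharpness in Theorem 4.1.** The case $\Delta=0$ follows from (6). Otherwise, use the construction with one vertex and $N\ge t^{-2}$, and replace $\mathcal H$ by the space of arrays that do not depend on $i$. None of these is peaked, so the second bound in (13) holds.

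Let $\mathbf z$ be uniform on $[L]$, and let $b_{uiz}=N^{-1/2}1\{z=\mathbf z\}$. For fixed $j$, the law of $(Jb)_j$ is the empirical law of the $L$ vectors $N^{-1/2}\sum_iy_{iz}$. For a random index, these vectors are independent. Since $N^{-1/2}\le t\le\tau$, (a) and (c) place their common law within $3\eta$ of $\mathcal L(BG)$. By (b), there is a random vector $Z'$ with blocks of law $\mathcal L(BG)$ and $\|Z'-Jb\|_*\le4\eta$.

The proof of Lemma B.2 applies unchanged to Gaussian inputs with the same matrices $A_j$. Together with the upper bound in (6), it gives

$$(\operatorname{tr}\overline V/k)^{1/2}\ge(1-16\eta^2)^{1/2}-3\eta.$$

Let $\eta\to0$ and then $\delta\to\Delta$. ∎

### D. Proofs for Section 5

**Proof of Proposition 5.1.** The minimax argument of Section A, with $R=1$, gives a coupling of $X\sim P$ and $G$ such that

$$E\langle X,MG\rangle\ge a(P)\operatorname{tr}M\qquad\text{for all }M\succeq0.\tag{15}$$

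Independent copies satisfy the same inequality in dimension $rp_0$, because only the diagonal blocks of $M$ contribute. By (8), $1-\Delta^2\ge a(P)^2$.

For the converse, let $M$ attain $a(P)$. Choose a finitely supported $P'$ with $W_2(P,P')\le\epsilon$. Let $a'$ be the maximum of $E\langle X',MG\rangle$ over couplings with $X'\sim P'$. Since $|M|\le1$, we have $0\le a'\le a(P)+\epsilon$. Kantorovich duality gives a function $\psi$ on the support of $P'$ such that

$$E\psi(X')+E\varphi(G)=a',\qquad\varphi(g)=\max_x\{\langle x,Mg\rangle-\psi(x)\}.$$

Both $\psi(X')$ and $\varphi(G)$ are square integrable.

Take any admissible triple in dimension $rp_0$. Couple its blocks $X_i$ optimally with $X_i'\sim P'$ so that the pairs $(X_i,X_i')$ are independent. Then

$$\frac1r\sum_iE\langle X_i,MRG_i\rangle\le\epsilon+E\Big[\frac Rr\sum_i\{\psi(X_i')+\varphi(G_i)\}\Big]\le\epsilon+a'+O(r^{-1/2}).$$

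The last step uses $ER^2\le1$ and the variances of the two averages separately, so it is uniform over triples. Apply (8) with $B^TB=r^{-1}\operatorname{diag}(M,\ldots,M)$, and let $r\to\infty$ and then $\epsilon\to0$. This gives $1-\Delta^2\le a(P)^2$.

In one dimension the quantile coupling is optimal, which gives the integral. The equality $a(P)=1$ forces $E(X-G)^2=0$. ∎

**Proof of Corollary 5.2.** The proof of (6) applies with $R=1$ if each $X_j$ is drawn from its own coupling (15). This gives the two inequalities. Proposition 5.1 and Theorem 4.2 give the hardness statement, and the uniform law gives $a_{\rm LC}^2\le3/\pi$.

It remains to prove positivity. The slicing theorem states that there is a universal $C$ such that every standardized log-concave density on $\mathbb R^r$ is at most $C^r$ (Klartag and Lehec, 2025; see Ball, 1988, for the passage from convex bodies to densities). The entropy $H$ of such a density is therefore at least $-r\log C$.

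Let $X$ be standardized and log-concave, and let $M\succeq0$. Rotate so that $M$ is diagonal with nonincreasing entries. As in Talagrand (1996), use the triangular coupling $X_i=S_i(G_i)$, where $S_i$ is the increasing map from $N(0,1)$ to the conditional law of $X_i$ given its predecessors. Gaussian integration by parts, Jensen's inequality, and a change of variables give

$$EX_iG_i=ES_i'(G_i)\ge\exp\{E\log S_i'(G_i)\}=(2\pi e)^{-1/2}\exp H(X_i\mid X_1,\ldots,X_{i-1}).$$

The marginal $(X_1,\ldots,X_r)$ is standardized and log-concave. The chain rule and the arithmetic-geometric mean inequality yield

$$\sum_{i\le r}EX_iG_i\ge r(2\pi e)^{-1/2}\exp\{H(X_1,\ldots,X_r)/r\}\ge\frac r{C\sqrt{2\pi e}}$$

for every $r$. Summation by parts gives $E\langle X,MG\rangle\ge\operatorname{tr}M/(C\sqrt{2\pi e})$. Hence $a_{\rm LC}>0$. ∎

**Proof of Corollary 5.3.** Let $g(x)=\int_{1/2}^{3/4}e^{-\omega x/2}d\omega$ and $r_{ji}=y_{ji}-x_{ji}^T\beta$. The $j$th subset posterior density of $\beta$ is proportional to $\prod_ig(kr_{ji}^2)$.

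With design matrix $X_j=A_j^{-1}$, this is the law of $A_jy_j+\sigma_0k^{-1/2}A_j\xi$. Here $\sigma_0$ is a constant, and $\xi$ has independent coordinates obtained by standardizing the density proportional to $g(x^2)$. That density is a nondegenerate Gaussian scale mixture, so its kurtosis exceeds three. Proposition 5.1 gives $\Delta>0$. Ratios and relative errors are unaffected by a common rescaling, so the reductions apply with zero responses.

The full data posterior density is proportional to $\prod_ig(|r_i|^2)$, where $r_i=(r_{1i},\ldots,r_{ki})$. The Hessian of $-\log g(|r|^2)$ is

$$E(\omega)I-\operatorname{var}(\omega)\,rr^T,$$

where $\omega$ has density proportional to $e^{-\omega|r|^2/2}$ on $[1/2,3/4]$. Its variance is at most $1/64$. As a truncated exponential variable, it also has variance at most $4/|r|^4$. Taking the geometric mean gives $|r|^2\operatorname{var}(\omega)\le1/4$. The Hessian in $\beta$ therefore lies between $1/4$ and $3/4$ times $\sum_jX_j^TX_j$. ∎
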